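# Which Clipping Rules Solve Generalized Smooth Stochastic Variational Inequalities? Almost Sure Convergence, Rates, and Rigidity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which clipping rules make stochastic gradient descent-ascent converge on stochastic variational inequalities (SVIs) with one sample per iteration. For strongly monotone $\alpha$-symmetric operators with symmetric additive noise, a bounded odd rule converges on every problem if and only if it is the gradient of a convex function. This covers norm, player-wise, coordinatewise and spectral clipping, as well as sign and orthogonalized updates. For these rules we prove almost sure convergence for all $\alpha\le1$ and an $\mathcal O(1/k)$ mean-square rate for all $\alpha<1$, with no moment assumption on the noise. For $p$-quasi sharp operators in dimension at least three, convergence on every problem holds if and only if the mean update is a positive rescaling of a fixed symmetric positive definite linear map. Consequently, standard clipping solves this class exactly when the noise is rotation invariant, player-wise clipping fails even without noise, and no bounded odd rule works for all symmetric noise.

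## 1 Introduction

Given a closed convex set $U\subseteq\mathbb R^m$ and an operator $F$ observed through noisy samples $\Phi(u,\xi)$, the SVI problem asks for $u^*\in U$ satisfying
$$\langle F(u^*),u-u^*\rangle\ge0\qquad\text{for all }u\in U.$$
It describes equilibria in adversarial and multi-agent learning. In these applications $F$ is rarely globally Lipschitz, so each sample is passed through a bounded map $\Psi$ before a step is taken:
$$u_{k+1}=P_U\big(u_k-\beta_k\Psi(\Phi(u_k,\xi_k))\big).\tag{1}$$
The standard choice is $\operatorname{clip}(y)=y/\max\{1,\|y\|\}$. In a game it is more natural for each player to clip or normalize its own gradient, since the joint norm depends on the other players' gradients.

Vankov, Nedić and Sankar (2025) proved almost sure (*a.s.*) convergence for generalized smooth, $p$-quasi sharp SVIs. Their projection method differs from (1) because it computes the joint norm from a second, independent sample. They noted the lack of corresponding results for standard clipping, which performed similarly in their experiments. This raises two questions. Is the second sample necessary? Must the players share one norm? We answer both by characterizing the rules for which (1) converges.

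### 1.1 Related work

**Generalized Smooth VIs.** Zhang et al. (2020) introduced $(L_0,L_1)$-smoothness, and Chen et al. (2023) extended it to the $\alpha$-symmetric class. VIs with such operators are studied by Vankov et al. (2024; 2025), Choudhury and Loizou (2025), Chu et al. (2026), Greenberg and Loizou (2026), and Rudomanov et al. (2026). The usual approach multiplies the whole operator by one adaptive scalar and shows that the distance to a solution decreases. That argument is unavailable when clipping changes the direction of the mean update.

**Clipping and Its Bias.** Koloskova et al. (2023) quantified the bias of standard clipping in minimization. For SVIs, Gorbunov et al. (2022) and Sadiev et al. (2023) control it by tuning the clipping level to the horizon. Normalization by an independent sample appears in Andradóttir (1996). In minimization, symmetric noise makes many fixed nonlinearities harmless (Polyak and Tsypkin, 1979; Chen et al., 2020; Jakovetić et al., 2023). The reason is that the mean update remains a descent direction for the objective. An SVI has no objective.

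**Nonlinear Preconditioning.** We measure progress by a convex function of the operator value. This idea is used for deterministic minimization by Maddison et al. (2021), and for implicit methods for monotone inclusions by Laude and Patrinos (2023). We apply it to explicit stochastic steps, with a potential that depends on the noise law. We also use the ODE method (Benaïm, 1999) and a rescaling at infinity in the spirit of Borkar and Meyn (2000).

**Contributions.** To our knowledge, the following results are new (see also Table 1).

- For strongly monotone operators with symmetric additive noise, the rules that always converge are exactly the gradients of convex functions (Theorem 3.4). They converge *a.s.* for every $\alpha\le1$ and attain the mean-square rate $\mathcal O(1/k)$ for every $\alpha<1$ (Theorem 3.6).
- With momentum, player-wise, coordinatewise and spectral clipping converge on this class under arbitrary unbiased noise of bounded variance (Theorem 3.8).
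- For quasi sharp operators, we characterize convergence in terms of the mean update (Theorem 4.3). A shared norm cannot be replaced by player-wise norms (Corollary 4.4).
- On that class, standard clipping converges exactly for rotation invariant noise (Theorem 4.5), and every rule of the form (1) fails for some symmetric noise (Theorem 4.6).

| Method (1) | All strongly monotone problems | All quasi sharp problems |
|---|---|---|
| Rule $\Psi$, all smooth symmetric noise | iff $\Psi=\nabla H$ with $H$ convex | no rule works |
| Standard clipping, given noise density | iff $\mathbb E[\operatorname{clip}(\xi)]=0$ | iff $\xi$ is rotation invariant |
| $\Psi=P_C$, no noise | every symmetric convex body $C$ | iff $C$ is a Euclidean ball |

Table 1: Conditions for almost sure convergence with additive noise, $U=\mathbb R^m$ and $m\ge3$.

Section 2 gives the assumptions. Sections 3 and 4 treat the two operator classes, and Section 5 concludes. The proofs are in the appendices.

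## 2 Preliminaries

Except in Theorem 4.5(c), we take $U=\mathbb R^m$, so the solution set is $U^*=F^{-1}(0)$. The operator $F$ is always continuous, and $u_1$ is deterministic.

**Assumption 2.1.** $F$ is $\alpha$-symmetric: for some $\alpha\in[0,1]$ and $L_0,L_1\ge0$, and all $u,v$,
$$\|F(u)-F(v)\|\le\Big(L_0+L_1\max_{w\in[u,v]}\|F(w)\|^\alpha\Big)\|u-v\|.$$

**Assumption 2.2.** $F$ is $p$-quasi sharp: $U^*\neq\emptyset$, and there are $p,\mu>0$ with $\langle F(u),u-u^*\rangle\ge\mu\operatorname{dist}^p(u,U^*)$ for all $u\in U$ and $u^*\in U^*$.

**Assumption 2.3.** $F$ is strongly monotone: there is $\mu>0$ with $\langle F(u)-F(v),u-v\rangle\ge\mu\|u-v\|^2$ for all $u,v$.

Assumption 2.3 gives a unique solution $u^*$ and implies Assumption 2.2 with $p=2$. The following noise model is in force everywhere except Section 3.3.

**Assumption 2.4.** $\Phi(u,\xi)=F(u)+\xi$, and the samples $\xi_k$ are independent copies of $\xi$.

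We call the noise *smooth symmetric* if it has an even, positive, continuous density with an integrable weak gradient. Nondegenerate centered Gaussian, Student and Cauchy laws qualify. No moments are required.

The stepsizes are $\beta_k=bk^{-q}$ with $b>0$ and $q\in(1/2,1]$. We write $t_k=\sum_{j<k}\beta_j$. The convergence results in Section 3 require
$$q=1\qquad\text{or}\qquad q>\frac{4\alpha}{1+3\alpha}.\tag{2}$$

**Definition 2.5.** A *clipping rule* is a bounded odd Borel map $\Psi:\mathbb R^m\to\mathbb R^m$ such that no $v\ne0$ has $\langle v,\Psi\rangle=0$ almost everywhere. It is a *gradient rule* if $\Psi=\nabla H$ almost everywhere for a convex function $H$.

By rescaling $b$, we assume $\|\Psi\|\le1$. There are two main families of gradient rules.

- *Projections* $P_C$ onto a symmetric convex body $C$, with $H(y)=\frac12\|y\|^2-\frac12\operatorname{dist}^2(y,C)$. A ball, a product of balls, a cube and a spectral-norm ball give standard, player-wise, coordinatewise and spectral clipping, respectively.
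- *Gradients of norms.* These include the sign update, player-wise normalization, and the orthogonalized matrix update, which comes from the nuclear norm.

For $m\ge2$, the rule $y/\max\{1,\|y\|_\infty\}$ is not a gradient rule, since its Jacobian is not symmetric.

The *mean field* of the method is $G(y)=\mathbb E[\Psi(y+\xi)]$. Thus (1) reads
$$u_{k+1}=u_k-\beta_kG(F(u_k))+\beta_k\zeta_k,\tag{3}$$
where the $\zeta_k$ are martingale differences with $\|\zeta_k\|\le2$.

**Definition 2.6.** $G$ is *regular* if it is Lipschitz, $G(0)=0$, $\langle G(y),y\rangle>0$ for $y\ne0$, and $G$ is $C^1$ near $0$ with $M=DG(0)$ satisfying $M+M^\top\succ0$. It is *potential* if $G=\nabla\bar H$ for a convex $\bar H$ with $\bar H(0)=0$.

**Lemma 2.7.** (a) A gradient rule with smooth symmetric noise has a regular potential mean field.

(b) Let $\Psi=\operatorname{clip}$ and $m\ge2$, and let $\xi$ have a density. Then $G$ is potential, Lipschitz and $C^1$, with $DG\succ0$ everywhere. Moreover, $G(ry)\to y$ as $r\to\infty$, uniformly over unit vectors $y$, and $G$ has a unique zero $y^\circ$.

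## 3 Clipped Methods for Strongly Monotone Operators

### 3.1 Almost sure convergence

For a regular potential mean field, define
$$V(u)=\bar H(F(u)),\qquad f(u)=1+\|F(u)\|.$$
Let $x(t)$ solve $\dot x=-G(F(x))$, and put $y(t)=F(x(t))$. Strong monotonicity gives $\langle\dot x,\dot y\rangle\ge\mu\|\dot x\|^2$ for almost every $t$. Hence
$$\frac d{dt}V(x(t))=-\langle\dot x,\dot y\rangle\le-\mu\|G(y)\|^2.\tag{4}$$

The right-hand side of (4) is bounded, whereas the discretization and noise errors grow with $\|F\|$. Two deterministic lemmas control these errors. Both use
$$\varepsilon_k=\beta_k+\max\Big\{\Big\|\sum_{i=k}^{j-1}\beta_i\zeta_i\Big\|:\ j\ge k,\ t_j-t_k\le1\Big\}.$$
In both, Assumptions 2.1 and 2.3 hold, $G$ is regular and potential with $\|G\|\le1$, and $\|u_{k+1}-u_k\|\le\beta_k$.

**Lemma 3.1.** For every $\delta>0$ there is $c>0$, depending only on $\delta$, $F$ and $G$, with the following property. If (3) holds and $f(u_k)^{2\alpha}\varepsilon_k\le c$ for all $k\ge n$, then
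$$V(u_k)\le\delta+\max\{2\delta,\ V(u_n)-c(t_k-t_n-1)\}\qquad\text{for all }k\ge n.$$

For $\alpha=1$, smoothness alone allows $f(u_k)$ to grow exponentially in $t_k$. The next lemma shows that monotonicity excludes this.

**Lemma 3.2.** Suppose that $u_{k+1}=u_k-\beta_kG(y_k)+\beta_k\zeta_k$, where $\varepsilon_k\to0$ and $\|y_k-F(u_k)\|=o(f(u_k))$. Then $\log f(u_k)=o(t_k)$.

**Theorem 3.3.** Let Assumptions 2.1 and 2.3 and condition (2) hold. If $G$ is regular and potential, then $u_k\to u^*$ almost surely, for every $u_1$ and every $b>0$.

Together with a converse, this gives the first main result.

**Theorem 3.4.** Let $\Psi$ be a clipping rule.

(a) If $\Psi$ is a gradient rule, then $u_k\to u^*$ almost surely for every operator satisfying Assumptions 2.1 and 2.3, every smooth symmetric noise, every $u_1$, and all stepsizes satisfying (2).

(b) Otherwise, there are a linear strongly monotone operator and a smooth symmetric mixture of two Gaussians such that $\mathbb P(u_k\to u^*)=0$ for all $u_1$, $b$ and $q$.

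It is useful to compare this with minimization. Under symmetric noise,
$$\langle G(y),y\rangle=\tfrac12\mathbb E\langle\Psi(\xi+y)-\Psi(\xi-y),y\rangle.$$
So when $F$ is a gradient, monotonicity of $\Psi$ keeps the objective from increasing along the mean flow. Theorem 3.4 shows that when $F$ is only strongly monotone, it is $\Psi$ that must be a gradient.

For standard clipping we can identify the limit without symmetry.

**Corollary 3.5.** Let Assumptions 2.1 and 2.3 and condition (2) hold. Let $\Psi=\operatorname{clip}$ and $m\ge2$, and let $\xi$ have a density. Then $u_k\to F^{-1}(y^\circ)$ almost surely. This limit is $u^*$ if and only if $\mathbb E[\operatorname{clip}(\xi)]=0$.

### 3.2 Convergence rate

For a regular potential mean field, $M$ is symmetric positive definite. Put $\|z\|_{M^{-1}}^2=\langle z,M^{-1}z\rangle$, and let
$$\lambda=\lambda_{\min}(M),\qquad S=\limsup_{y\to0}\mathbb E\|\Psi(y+\xi)\|^2_{M^{-1}}\le1/\lambda.$$

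**Theorem 3.6.** Under the conditions of Theorem 3.3 with $\alpha<1$,
$$\limsup_{k\to\infty}\frac{\mathbb E\|u_k-u^*\|_{M^{-1}}^2}{\beta_k}\le\begin{cases}S/(2\mu\lambda)&\text{if }q<1,\\ S/(2\mu\lambda-1/b)&\text{if }q=1\text{ and }2\mu\lambda b>1.\end{cases}$$

For $\beta_k=1/(\mu\lambda k)$, the error is at most $(S+o(1))/(\mu^2\lambda^2k)$. The leading constant does not involve $L_0$, $L_1$ or $\alpha$. The order $1/k$ is optimal, since the case $F(u)=u-u^*$ contains estimation of a Gaussian mean.

### 3.3 Noise that depends on the iterate

Conditional symmetry of the noise cannot replace Assumption 2.4.

**Proposition 3.7.** There are a linear strongly monotone operator on $\mathbb R^2$, centered Gaussian noise whose covariance depends on $u$ and has constant trace, and a point $u_1$, with the following property. For all small $b$, standard clipping stays bounded away from $u^*$ with probability at least $1/2$.

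Momentum removes this obstruction without a second sample or a shared norm. With $\theta_k=k^{-2/3}$, consider
$$h_k=(1-\theta_k)h_{k-1}+\theta_k\Phi(u_k,\xi_k),\qquad u_{k+1}=u_k-\frac bkP_C(h_k).\tag{5}$$

**Theorem 3.8.** Let Assumptions 2.1 and 2.3 hold, and let $C$ be a symmetric convex body. Suppose that, given the past, $\Phi(u_k,\xi_k)-F(u_k)$ has mean zero and second moment at most $\sigma^2$. Then the iterates (5) converge almost surely to $u^*$, for every $u_1$ and $b>0$.

## 4 Clipped Methods for Quasi Sharp Operators

### 4.1 Almost sure convergence

Fix $b$ and $q$. We say that the method *solves the quasi sharp class* if, under Assumptions 2.1 and 2.2, its iterates converge almost surely to a point of $U^*$ from every $u_1$.

The obstruction to convergence is geometric. Let $G$ be regular, and let $O$ be an open ball about $0$ on which $G$ is a $C^1$ diffeomorphism onto its image. A *loop* is a pair of Lipschitz functions $x(t),y(t)$ with a common period such that

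1. $\dot x=-G(y)$ and $\langle y,x\rangle>0$ at all times;
2. $x$ traces a simple closed curve;
3. on some open interval, $x$ is $C^\infty$ and $y(t)\in O$.

**Lemma 4.1.** Suppose that a loop exists, and let $\eta>0$. Then there are a point $u_1$ and a globally Lipschitz, $2$-quasi sharp operator with $U^*=\{0\}$ such that $\mathbb P(\inf_k\|u_k\|\ge1)\ge1-\eta$.

**Lemma 4.2.** Let $m\ge3$ and let $G$ be regular. A loop exists unless
$$M=M^\top\quad\text{and}\quad G(y)=c(y)My\ \text{ with a scalar }c(y)>0\text{ for all }y\neq0.\tag{6}$$

These lemmas lead to the second main result.

**Theorem 4.3.** Let $m\ge3$ and let $G$ be regular. Method (1) solves the quasi sharp class if and only if (6) holds. If (6) fails, the conclusion of Lemma 4.1 holds.

### 4.2 The shared norm and the second sample

**Corollary 4.4.** Let $m\ge3$, $\xi=0$ and $\Psi=P_C$ for a symmetric convex body $C$. The method solves the quasi sharp class if and only if $C$ is a Euclidean ball.

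Without noise, one-sample and two-sample clipping coincide. Hence the convergence theorem for the projection method of Vankov et al. (2025) does not extend to player-wise norms.

**Theorem 4.5.** Let $m\ge3$ and $\Psi=\operatorname{clip}$, and let $\xi$ have a density. The following are equivalent.

(a) The law of $\xi$ is invariant under all orthogonal maps.

(b) Method (1) with $U=\mathbb R^m$ solves the quasi sharp class.

(c) Method (1) converges almost surely to the solution for every nonempty closed convex $U$, every Lipschitz strongly monotone $F$, and every $u_1\in U$.

The experiments of Vankov et al. (2025) use isotropic Gaussian noise. Theorem 4.5 explains why standard clipping succeeded there: its mean direction is exactly that of $F$. It also shows that any anisotropy causes failure on some problem in their class. Changing the rule does not repair this.

**Theorem 4.6.** Let $m\ge3$. For every clipping rule there is a noise law, either a centered Gaussian or a symmetric mixture of two Gaussians, under which (1) does not solve the quasi sharp class.

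These counterexamples have Lipschitz operators and unbiased noise of finite variance. The two-sample method of Vankov et al. (2025) therefore converges on all of them.

## 5 Conclusion

Strong monotonicity and quasi sharpness often give the same guarantees for methods with scalar stepsizes. For clipping they differ sharply. The first admits exactly the gradient rules under symmetric additive noise, and the second admits no bounded odd rule for all such noise.

The results have some limits. The rate in Theorem 3.6 is asymptotic and excludes $\alpha=1$. We do not know whether (2) is necessary. The results of Section 4 require $m\ge3$ and concern a fixed rule, so they do not rule out increasing clipping levels.

## A Technical Lemmas

In estimates, $c$ and $C$ denote positive constants that may change from line to line. We use three published results.

**Lemma A.1** (Robbins–Siegmund; Polyak, 1987, Chapter 2). Let $X_k,Z_k\ge0$ be adapted, and suppose that $\mathbb E[X_{k+1}\mid\mathcal F_k]\le X_k-Z_k+a_k$ with $a_k\ge0$ summable. Then, almost surely, $X_k$ converges and $\sum_kZ_k<\infty$.

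**Lemma A.2** (Chung; Polyak, 1987, Chapter 2). Let $x_k\ge0$ satisfy $x_{k+1}\le(1-ak^{-s})x_k+(d+o(1))k^{-s-r}$, with $a,r>0$. Then $\limsup k^rx_k\le d/a$ if $0<s<1$, and $\limsup k^rx_k\le d/(a-r)$ if $s=1$ and $a>r$.

**Lemma A.3** (Pemantle, 1990, Theorem 1). Let $u_{k+1}=u_k+\beta_k(w(u_k)+\zeta_k)$ with $\beta_k=bk^{-q}$ and $q\in(1/2,1]$. Suppose that $w$ is smooth, $w(0)=0$, and $Dw(0)$ has an eigenvalue with positive real part. Suppose also that the $\zeta_k$ are bounded martingale differences, and that $\mathbb E[\langle v,\zeta_k\rangle^+\mid\text{past}]\ge c>0$ for all unit $v$ whenever $u_k$ is near $0$. Then $\mathbb P(u_k\to0)=0$.

**Lemma A.4.** Let Assumption 2.1 hold and put $L=L_0+L_1$. Then $f(v)\le e^{L\|v-u\|}f(u)$, and $F$ is $Le^Lf(u)^\alpha$-Lipschitz on the unit ball about $u$. If $\alpha<1$, then $f(u)\le C(1+\|u\|)^{1/(1-\alpha)}$.

*Proof.* Continuity and Assumption 2.1 make $F$ locally Lipschitz. Along a unit-speed segment, $|\dot f|\le Lf^\alpha\le Lf$ almost everywhere. Integration gives both growth bounds. Inserting the first into Assumption 2.1 gives the Lipschitz constant. ∎

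**Proof of Lemma 2.7.** In both parts $H$ is $1$-Lipschitz. Hence $\bar H(y)=\mathbb E[H(y+\xi)-H(\xi)]$ is finite and convex, and dominated convergence gives $\nabla\bar H=G$.

(a) Let $\pi$ be the density. The partial derivatives of $G=\Psi*\pi$ are $\Psi*\partial_i\pi$, which are bounded and continuous. Symmetry gives $G(0)=0$.

Fix $v\ne0$. The distribution $\partial_v^2H$ is a nonnegative measure. If it vanished, $H$ would be affine on all lines parallel to $v$, with a common slope because $H$ is Lipschitz. Oddness of $\Psi$ would make this slope zero, contrary to Definition 2.5. So there is a test function $0\le\chi\le\pi$ with $\int\chi\,d(\partial_v^2H)>0$. The difference quotients of $\partial_vH$ along $v$ are nonnegative, and therefore
$$\langle v,Mv\rangle=\lim_{s\downarrow0}\int\frac{\partial_vH(z+sv)-\partial_vH(z)}s\,\pi(z)\,dz\ge\int\chi\,d(\partial_v^2H)>0.$$
Convexity now gives $\langle G(y),y\rangle>0$ for $y\ne0$.

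(b) The Jacobian of $\operatorname{clip}$ is $I$ inside the unit ball and $(I-zz^\top/\|z\|^2)/\|z\|$ outside it. Spheres and lines have probability zero. Thus $DG(y)=\mathbb E[D\operatorname{clip}(y+\xi)]$ is bounded, continuous and positive definite. The limit of $G(ry)$ follows by dominated convergence. It makes the strictly convex function $\bar H$ coercive, so $G$ has exactly one zero. ∎

**Lemma A.5.** In the setting of Lemma 2.7(b), suppose that $G(y)\in\mathbb Ry$ for every $y\ne0$. Then the law of $\xi$ is invariant under orthogonal maps.

*Proof.* The function $\bar H$ is constant on spheres, and so is its Laplacian $\mathbb E[\varphi(y+\xi)]$. Here $\varphi=\operatorname{div}\operatorname{clip}$ equals $m$ in the unit ball and $(m-1)/\|z\|$ outside it. For orthogonal $Q$, let $\nu$ be the difference of the laws of $-\xi$ and $-Q\xi$. Since $\varphi$ is radial, $\varphi*\nu=0$.

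The function $\varphi-(m-1)/\|z\|$ is integrable and compactly supported. Hence the Fourier transform $\hat\varphi$ is $c_m\|\omega\|^{1-m}$ plus an entire function, with $c_m\ne0$. It is real analytic on the connected set $\mathbb R^m\setminus\{0\}$ and unbounded near $0$. It is therefore nonzero on a dense open subset $\Omega$ of that set.

Let $\hat\psi\in C_c^\infty(\Omega)$. Then $\psi=\tilde\psi*\varphi$, where $\tilde\psi$ is the Schwartz function with transform $\hat\psi/\hat\varphi$. Since $\varphi$ is bounded, Fubini's theorem gives $\psi*\nu=0$. So $\hat\nu$ vanishes on $\Omega$, and by continuity everywhere. Thus $\nu=0$. ∎

## B Analysis for Strongly Monotone Operators

For $\delta>0$, let $\kappa_\delta=\min_{\|z\|=\delta}\bar H(z)/\delta>0$. Convexity gives
$$1\ge\|G(y)\|\ge\bar H(y)/\|y\|\ge\kappa_\delta\qquad\text{for }\|y\|\ge\delta.\tag{7}$$
Also $V\le\|F\|$. Consequently $f$ and $1+V$ are comparable. Since $\|F(u)\|\ge\mu\|u-u^*\|$, it also follows that $V(u)\to0$ implies $u\to u^*$. Let $\ell$ be a Lipschitz constant of $G$.

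### B.1 Proof of Lemma 3.1

Fix $k\ge n$ and put $\Lambda=\max\{1,Le^L\}f(u_k)^\alpha$. Let $k'$ be the last index with $t_{k'}-t_k\le1/\Lambda$. For small $c$ we have $\beta_k\le1/(2\Lambda)$, so $t_{k'}-t_k\ge1/(2\Lambda)$.

Let $x$ solve $\dot x=-G(F(x))$ with $x(t_k)=u_k$. Up to time $t_{k'}$, both $x$ and the iterates stay in the unit ball about $u_k$. On this ball $G\circ F$ is $\ell\Lambda$-Lipschitz and $V$ is $\Lambda$-Lipschitz. For $k\le j\le k'$, the errors $e_j=\|u_j-x(t_j)\|$ satisfy
$$e_j\le\varepsilon_k+\ell\Lambda\sum_{i=k}^{j-1}\beta_i(e_i+\beta_i).$$
Gronwall's inequality gives $e_j\le(1+\ell)e^\ell\varepsilon_k$. Put $a=\mu\kappa_\delta^2$. By (4) and (7),
$$V(u_j)\le\max\{\delta,\ V(u_k)-a(t_j-t_k)\}+C\Lambda\varepsilon_k.$$
For small $c$, the last term is at most $\min\{\delta,a/(4\Lambda)\}$. Therefore
$$V(u_{k'})\le\max\{2\delta,\ V(u_k)-\tfrac a2(t_{k'}-t_k)\},\qquad V(u_j)\le\delta+\max\{\delta,V(u_k)\}.$$
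Apply these bounds on consecutive windows starting at $n$. Each window has length at most one, so taking $c\le a/2$ proves the lemma. ∎

### B.2 Proof of Lemma 3.2

Let $u(t)$ be the piecewise linear curve with $u(t_k)=u_k$, and write $V(t)=V(u(t))$. We claim that for every $\eta>0$ there is $T$ such that
$$t\ge T\ \text{ and }\ V(t)\ge T\quad\Longrightarrow\quad V(t+1)\le(1+\eta)V(t).\tag{8}$$
Otherwise there are $\tau_n\to\infty$ with $R_n=V(\tau_n)\to\infty$ and $V(\tau_n+1)>(1+\eta)R_n$. For $s\in[0,1]$, set
$$X_n(s)=u(\tau_n+s)-u(\tau_n),\qquad Y_n(s)=\frac{F(u(\tau_n+s))}{R_n},\qquad H_n(z)=\frac{\bar H(R_nz)}{R_n}.$$
By Lemma A.4 and the comparability of $f$ and $1+V$, the curves $X_n,Y_n$ are uniformly bounded and uniformly Lipschitz. The functions $H_n$ are convex and $1$-Lipschitz, and vanish at $0$.

When $\tau_n+s\in[t_k,t_{k+1})$, put $\hat Y_n(s)=y_k/R_n$ and $g_n(s)=G(y_k)=\nabla H_n(\hat Y_n(s))$. The hypotheses give, uniformly in $s$,
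$$\hat Y_n(s)-Y_n(s)\to0,\qquad X_n(s)+\int_0^sg_n\to0.$$
Along a subsequence, $X_n\to X$ and $Y_n\to Y$ uniformly, $H_n\to H_\infty$ locally uniformly, and $g_n\to g=-\dot X$ weakly in $L^2$.

Integrate the inequality $H_n(z)\ge H_n(\hat Y_n)+\langle g_n,z-\hat Y_n\rangle$ against a nonnegative test function and pass to the limit. Using a countable dense set of $z$, we obtain $g(s)\in\partial H_\infty(Y(s))$ almost everywhere.

Monotonicity also passes to the limit and gives $\langle X(s)-X(s'),Y(s)-Y(s')\rangle\ge0$. Hence $\langle\dot X,\dot Y\rangle\ge0$ almost everywhere.

For almost every $s$, the function $s'\mapsto H_\infty(Y(s'))-\langle g(s),Y(s')\rangle$ is differentiable at $s$ and has a minimum there. Thus
$$\frac d{ds}H_\infty(Y(s))=\langle g,\dot Y\rangle=-\langle\dot X,\dot Y\rangle\le0.$$
This contradicts $H_\infty(Y(0))=1$ and $H_\infty(Y(1))\ge1+\eta$, and proves (8).

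By Lemma A.4, $1+V$ changes by at most a fixed factor on each unit time interval. So $V(t+1)\le\max\{(1+\eta)V(t),C(1+T)\}$ for $t\ge T$. It follows that $\limsup t^{-1}\log(1+V(t))\le\log(1+\eta)$. Letting $\eta\to0$ finishes the proof. ∎

### B.3 Proofs of Theorem 3.3 and Corollary 3.5

On the window defining $\varepsilon_k$ we have $\sum\beta_i^2\le\beta_k$. The maximal Azuma–Hoeffding inequality, applied to each coordinate, gives for every $\rho\in(0,q/2)$
$$\mathbb P(\varepsilon_k>k^{-q/2+\rho})\le C\exp(-ck^{2\rho}).\tag{9}$$
By the Borel–Cantelli lemma, almost surely $\varepsilon_k\le k^{-q/2+\rho}$ for all large $k$.

**Case $\alpha<1$.** Since $\|u_k-u_1\|\le t_k$, Lemma A.4 gives the deterministic bound
$$f(u_k)\le C(1+t_k)^{1/(1-\alpha)}.\tag{10}$$
Condition (2) is equivalent to $2\alpha(1-q)/(1-\alpha)<q/2$. So for small $\rho$,
$$(1+t_k)^{2\alpha/(1-\alpha)}k^{-q/2+\rho}\to0.\tag{11}$$

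**Case $\alpha=1$.** Here $q=1$ and $t_k=\mathcal O(\log k)$. Lemma 3.2 with $y_k=F(u_k)$ gives $f(u_k)=k^{o(1)}$ almost surely.

In both cases $f(u_k)^{2\alpha}\varepsilon_k\to0$ almost surely. Since $t_k\to\infty$, Lemma 3.1 gives $\limsup V(u_k)\le3\delta$ for every $\delta>0$. This proves the theorem.

For the corollary, apply the theorem to the operator $F-y^\circ$ and the noise $\xi+y^\circ$. This pair generates the same iterates. The shifted operator is $\alpha$-symmetric after enlarging $L_0$, and the shifted mean field is regular and potential by Lemma 2.7(b). ∎

### B.4 Proof of Theorem 3.4

Part (a) follows from Lemma 2.7(a) and Theorem 3.3.

For (b), let $G_s(y)=\mathbb E[\Psi(y+sZ)]$ with $Z$ standard Gaussian. This map is smooth and odd. Suppose that $DG_s(a)$ were symmetric positive semidefinite for all $a$ and all $s>0$. Then $G_s=\nabla H_s$ with $H_s$ convex, $1$-Lipschitz and zero at $0$. Along a sequence $s\to0$, the $H_s$ would converge locally uniformly to a convex $H$. Since $G_s\to\Psi$ in $L^1_{\rm loc}$, this would give $\Psi=\nabla H$ almost everywhere, a contradiction.

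So some $M=DG_s(a)$ is not symmetric positive semidefinite. Take $\xi=\pm a+sZ$ with an independent uniform sign. The mean field is $G(y)=\frac12(G_s(y+a)+G_s(y-a))$. Since $G_s$ is odd, $G(0)=0$ and $DG(0)=M$.

We next choose $A$ with $A+A^\top\succ0$ and $\operatorname{tr}(MA)<0$.

- If $K=M-M^\top\ne0$, then $\operatorname{tr}(MK)=\frac12\operatorname{tr}(K^2)<0$. Take $A=I+rK$ with $r$ large.
- Otherwise some $v$ has $\langle v,Mv\rangle<0$. Take $A=I+rvv^\top$ with $r$ large.

Let $F(u)=Au$. The Jacobian $-MA$ of the drift at $0$ has positive trace, so it has an eigenvalue with positive real part.

For unit $v$, the variable $\langle v,\Psi(y+\xi)\rangle$ is not almost surely constant, by Definition 2.5 and oddness. Thus $\mathbb E[\langle v,G(y)-\Psi(y+\xi)\rangle^+]>0$. This expectation is continuous in $(v,y)$, so it has a positive lower bound for $\|v\|=1$ and $\|y\|\le1$. Lemma A.3 now applies. ∎

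### B.5 Proof of Theorem 3.6

We first show that
$$\mathbb P(\|u_k-u^*\|>r)=\mathcal O(k^{-A})\qquad\text{for all }r,A>0.\tag{12}$$
Choose $\delta$ so that $V(u)\le3\delta$ implies $\|u-u^*\|\le r$. Let $c_0$ be the constant of Lemma 3.1, and fix $\rho$ satisfying (11). Let $n=n(k)$ be the largest index with $t_n\le c_1t_k^{1-\alpha}$. If $c_1$ is small, (10) gives $V(u_n)\le c_0(t_k-t_n-1)$ for all large $k$. Whether $q<1$ or $q=1$, we have $n\ge\exp(c(\log k)^{1-\alpha})$ for large $k$.

By (10), (11) and Lemma 3.1, for large $k$ we get $V(u_k)\le3\delta$ unless $\varepsilon_j>j^{-q/2+\rho}$ for some $j\ge n$. By (9), this event has probability at most $C\exp(-cn^\rho)$. This proves (12).

Fix $\eta\in(0,\mu\lambda)$ and put $N_k=\|u_k-u^*\|^2_{M^{-1}}$. Since $F$ is locally Lipschitz and $G(y)=My+o(\|y\|)$,
$$\langle M^{-1}(u-u^*),G(F(u))\rangle=\langle u-u^*,F(u)\rangle+o(\|u-u^*\|^2)\ge(\mu\lambda-\eta)\|u-u^*\|_{M^{-1}}^2$$
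on a small ball of radius $r$ about $u^*$. Shrink $r$ so that $\mathbb E\|\Psi(F(u)+\xi)\|_{M^{-1}}^2\le S+\eta$ on this ball. Outside it, use $N_{k+1}\le C(1+t_k)^2$. For large $k$ we obtain
$$\mathbb EN_{k+1}\le\big(1-2(\mu\lambda-\eta)\beta_k\big)\mathbb EN_k+(S+\eta)\beta_k^2+C(1+t_k)^2\,\mathbb P(\|u_k-u^*\|>r).$$
By (12), the last term is $o(\beta_k^2)$. Apply Lemma A.2 and let $\eta\to0$. ∎

### B.6 Proof of Proposition 3.7

Let $\xi\sim\mathcal N(0,\operatorname{diag}(1,2))$, and let $G$ be its mean field under standard clipping. By Lemma A.5, some $y_0\neq0$ has $G(y_0)\notin\mathbb Ry_0$. Choose a quarter turn $J$ with $\langle G(y_0),Jy_0\rangle>0$, and put $u_1=-Jy_0$. Then $Ju_1=y_0$. For small $\mu>0$, the operator $F=J+\mu I$ satisfies $\langle G(F(u_1)),u_1\rangle<0$.

Let $Q(u)$ be the rotation taking the direction of $u_1$ to that of $u$, with $Q(0)=I$. Use the oracle $\Phi(u,\xi)=F(u)+Q(u)\xi$. Rotations commute with $F$ and with clipping, so the mean step points outward throughout an annulus $\mathcal A$ about the circle $\|u\|=\|u_1\|$. For $u_k\in\mathcal A$,
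$$\|u_{k+1}\|^2\ge\|u_k\|^2+2\beta_k\langle u_k,\zeta_k\rangle,$$
where $\zeta_k$ is the centered part of the step direction.

Each step has length at most $b$. For small $b$, reaching the inner boundary of $\mathcal A$ therefore requires the martingale $\sum_k\beta_k\mathbf 1\{u_k\in\mathcal A\}\langle u_k,\zeta_k\rangle$ to fall by a fixed amount. Its variance is $\mathcal O(b^2)$, so Kolmogorov's inequality finishes the proof. ∎

### B.7 Proof of Theorem 3.8

Let $G$ be $P_C$, rescaled so that $\|G\|\le1$. It is regular and potential. Write $h_k=F(u_k)+d_k+n_k$, where $d_1=0$, $n_0=0$ and
$$d_k=(1-\theta_k)\big(d_{k-1}+F(u_{k-1})-F(u_k)\big),\qquad n_k=(1-\theta_k)n_{k-1}+\theta_k\big(\Phi(u_k,\xi_k)-F(u_k)\big).$$
By Lemma A.4, the ratios $r_k=\|d_k\|/f(u_k)$ satisfy
$$r_k\le(1-\theta_k)\big((1+C/k)r_{k-1}+C/k\big).$$
Also $\mathbb E\|n_k\|^2\le(1-\theta_k)\mathbb E\|n_{k-1}\|^2+\theta_k^2\sigma^2$. Lemma A.2 gives $r_k=\mathcal O(k^{-1/3})$ and $\mathbb E\|n_k\|=\mathcal O(k^{-1/3})$.

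Set $y_k=F(u_k)+d_k$ and $\zeta_k=G(y_k)-G(h_k)$. Then $\sum_kk^{1/4}\beta_k\|\zeta_k\|$ has finite mean, so $\varepsilon_k=\mathcal O(k^{-1/4})$ almost surely. Lemma 3.2 gives $f(u_k)=k^{o(1)}$.

It follows that $\|G(F(u_k))-G(y_k)\|=\mathcal O(k^{-1/4})$. Absorbing this difference into $\zeta_k$ yields (3), still with $\varepsilon_k=\mathcal O(k^{-1/4})$. Lemma 3.1 gives $V(u_k)\to0$. ∎

## C Analysis for Quasi Sharp Operators

Throughout, $G^{-1}$ denotes the inverse of $G|_O$.

### C.1 Proof of Lemma 4.1

**Making the loop attracting.** The curve $\Gamma$ traced by $x$ is a compact embedded $C^1$ curve with nonzero velocity, and it avoids $0$. So $x(t)\mapsto y(t)$ is Lipschitz on $\Gamma$. Let $\tilde F$ be a Lipschitz extension to $\mathbb R^m$.

On a compact part $I$ of the smooth interval, choose smooth tubular coordinates $(s,z)$, with $z\in\mathbb R^{m-1}$ and $(s,0)$ corresponding to $x(s)$. Take the tube thin enough to meet $\Gamma$ only along its axis. Choose a compact interval $I'$ in the interior of $I$, and a smooth $\chi\ge0$ supported in $I'$ with integral one. For $K\ge0$, let $w_K$ be the vector field
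$$\dot s=1,\qquad\dot z=-K\chi(s)z.$$
Let $\psi(s)$ be a cutoff that equals one on $I'$ and vanishes near the ends of $I$. In a sufficiently thin neighborhood of $\Gamma$, define
$$F_K=\psi\,G^{-1}(-w_K)+(1-\psi)\tilde F$$
inside the tube, and $F_K=\tilde F$ elsewhere. This map is locally Lipschitz and satisfies $F_K(x(t))=y(t)$. Thus $\Gamma$ is a periodic orbit of $\dot u=-G(F_K(u))$.

Passage through $I'$ multiplies $z$ by $e^{-K}$. On the rest of the loop the vector field is Lipschitz and independent of $K$. By Gronwall's inequality and transversality, that part multiplies a sufficiently small $\|z\|$ by at most a constant independent of $K$. Fix $K$ so large that a full return at least halves $\|z\|$. Then $\Gamma$ is asymptotically stable.

**Extending the operator.** Since $\langle y,x\rangle>0$, there is $\mu\in(0,1]$ with $\langle F_K(u),u\rangle\ge\mu\|u\|^2$ near $\Gamma$. Take a cutoff $0\le\phi\le1$ that equals one near $\Gamma$ and has compact support in this neighborhood, away from $0$. Put
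$$F(u)=\phi(u)F_K(u)+(1-\phi(u))u.$$
Then $F$ is globally Lipschitz, $F(0)=0$, and $\langle F(u),u\rangle\ge\mu\|u\|^2$ everywhere.

**Trapping the iterates.** By asymptotic stability of the compact set $\Gamma$, there are $r,T>0$ with the following property. Trajectories starting within distance $r$ of $\Gamma$ always stay at distance at least $2r$ from $0$, and lie within $r/2$ of $\Gamma$ after time $T$.

Start at $u_1\in\Gamma$. By Kolmogorov's inequality, $\sup_j\|\sum_{i\le j}\beta_i\zeta_i\|\le\sqrt b$ with probability $1-\mathcal O(b)$. On this event, the Gronwall estimate of Appendix B.1 shows that the iterates follow the flow within $\mathcal O(\sqrt b)$ on every window of length at most $T+1$. For small $b$ this error is below $r/2$. Induction over windows with lengths in $[T,T+1]$ gives $\|u_k\|\ge r$ for all $k$.

Finally, let $b$ be arbitrary. The iterates for the operator $u\mapsto F(u/R)$, divided by $R$, are the iterates for $F$ with constant $b/R$. The rescaled operator is again Lipschitz and $2$-quasi sharp. Taking $R$ large proves the lemma. ∎

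### C.2 Proof of Lemma 4.2

**Case 1: for some $y_*\ne0$, the vector $M^{-1}G(y_*)$ is not a positive multiple of $y_*$.** This vector is nonzero, so there is $a\in\mathbb R^m$ with
$$\langle a,y_*\rangle>0>\langle a,M^{-1}G(y_*)\rangle.$$
Put $n=M^{-\top}a$. Then $\langle n,My_*\rangle>0>\langle n,G(y_*)\rangle$. It suffices to construct a loop with the condition $\langle y,a\rangle>0$ in place of $\langle y,x\rangle>0$. Translating $x$ by a large multiple of $a$ then gives the latter condition.

Call $w\in G(O)$ *allowed* if $\langle a,G^{-1}(w)\rangle>0$. We have $\langle a,G^{-1}(w)\rangle=\langle n,w\rangle+o(\|w\|)$. So for any compact set of unit directions in $\{d:\langle n,d\rangle>0\}$, all sufficiently short vectors with these directions are allowed.

Fix such a compact spherical cap $D$ centered at the direction of $My_*$. Choose $\epsilon\in(0,1)$ so small that the following hold, with $w_0=G(\epsilon y_*)$:

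- $\epsilon y_*\in O$, and the direction of $w_0$ is interior to $D$;
- $sd$ is allowed for all $d\in D$ and $0<s\le\|w_0\|$.

*First arc.* Let $y(t)=s(t)y_*$, where $s$ rises linearly from $\epsilon$ to $1$, stays at $1$, and then returns linearly to $\epsilon$. Define $x$ by $\dot x=-G(y)$. The function $\langle x,y_*\rangle$ is strictly decreasing, so this arc is simple. By staying at $s=1$ long enough, we ensure that $\langle n,x\rangle$ is larger at the end of the arc than at its start. The velocity at both ends is $-w_0$.

*Second arc.* We can therefore join the end to the start by a smooth curve $\gamma:[0,1]\to\mathbb R^m$ with $\gamma'(0)=\gamma'(1)=-w_0$ and $\langle n,\gamma'\rangle<0$. This inequality makes $\gamma$ simple. For small $z$, the curve $\gamma(\tau)+\tau^2(1-\tau)^2z$ has the same properties. Its interior meets the first arc only if $z$ is in the image of
$$(t,\tau)\mapsto\frac{x(t)-\gamma(\tau)}{\tau^2(1-\tau)^2},\qquad0<\tau<1.$$
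This is a locally Lipschitz map of two variables, so its image has measure zero when $m\ge3$. Choose a small $z$ outside the image, and rename the perturbed curve $\gamma$.

Traverse $\gamma$ with a smooth positive speed that is at most $\|w_0\|$ and equals $\|w_0\|$ at the ends. On short end portions, the direction of $-\gamma'$ lies in $D$. Outside these portions, take the speed so small that $-\dot x$ is allowed. Then $-\dot x$ is allowed along the whole arc. Define $y=G^{-1}(-\dot x)$ there. This function is Lipschitz and equals $\epsilon y_*$ at both ends, so the two arcs form the required loop.

**Case 2: $M\ne M^\top$.** Write $M^{-1}=B+K$, with $B$ symmetric positive definite and $K\ne0$ skew-symmetric. Choose $B$-orthonormal vectors $e_1,e_2$ with $\langle e_1,Ke_2\rangle<0$. For small $\omega>0$, put
$$x(t)=e_1\cos\omega t+e_2\sin\omega t,\qquad y(t)=G^{-1}(-\dot x(t)).$$
Then $\langle y,x\rangle=-\omega\langle e_1,Ke_2\rangle+o(\omega)>0$ uniformly in $t$, so this pair is a loop. ∎

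### C.3 Proofs of Theorem 4.3 and Corollary 4.4

If (6) fails, apply Lemmas 4.2 and 4.1.

Suppose that (6) holds. Then $M\succ0$, and $c(\cdot)$ extends to a continuous positive function with $c(0)=1$. For $u^*\in U^*$, put $N_k=\|u_k-u^*\|_{M^{-1}}^2$. We have
$$\mathbb E[N_{k+1}\mid\text{past}]\le N_k-2\mu\beta_k\,c(F(u_k))\operatorname{dist}^p(u_k,U^*)+\|M^{-1}\|\beta_k^2.\tag{13}$$
Apply Lemma A.1 to a countable dense subset of $U^*$. Almost surely, $N_k$ converges for all $u^*\in U^*$, and the negative terms in (13) are summable. The iterates are then bounded, so $\inf_kc(F(u_k))>0$. Since $\sum\beta_k=\infty$, a subsequence converges to a point of $U^*$. The distance to that point converges, so the whole sequence does.

For the corollary, $G=P_C=\nabla H$ is regular with $M=I$. Condition (6) makes $H$ radial, so the range $C$ of its gradient is a ball. Conversely, projection onto a ball satisfies (6). ∎

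### C.4 Proof of Theorem 4.5

**(a) implies (b) and (c).** We have $G(Qy)=QG(y)$ for every orthogonal $Q$. With Lemma 2.7(b), this shows that $G$ is regular and satisfies (6), with $M$ a multiple of $I$. Theorem 4.3 gives (b). Since $P_U$ is nonexpansive, (13) also holds with constraints, which gives (c).

For the converses, note that $\sum\beta_k\zeta_k$ converges almost surely, because it is a martingale bounded in $L^2$.

**(b) implies (a).** For $F(u)=u$, convergence to $0$ makes $\sum\beta_kG(u_k)$ converge, which forces $G(0)=0$. So $G$ is regular by Lemma 2.7(b), and Theorem 4.3 gives (6). Since $G(ry)\to y$ for unit $y$, the vector $My$ is parallel to $y$. Lemma A.5 now applies.

**(c) implies (a).** Fix $y\ne0$, and take $U=\{u:\langle y,u\rangle\ge0\}$ and $F(u)=y+u$. The solution is $0$. For $v\perp y$, projection onto $U$ preserves $\langle v,\cdot\rangle$. Convergence to $0$ therefore makes $\sum\beta_k\langle v,G(y+u_k)\rangle$ converge, which forces $\langle v,G(y)\rangle=0$. Lemma A.5 applies again. ∎

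### C.5 Proof of Theorem 4.6

If $\Psi$ is not a gradient rule, use Theorem 3.4(b). Otherwise let $\Psi=\nabla H$, fix $e\ne0$, and define
$$H_t(y)=\mathbb E[H(y+\xi^t)],\qquad\xi^t\sim\mathcal N(0,I+tee^\top),\quad t\ge0.$$
Suppose that the method solves the quasi sharp class for each of these laws. By Lemma 2.7(a) and Theorem 4.3, each $H_t$ is a function of $\langle y,M_ty\rangle^{1/2}$ for some $M_t\succ0$.

The difference $H_t-H$ is bounded, so $\lim_{r\to\infty}H_t(ry)/r$ does not depend on $t$. By (7), this limit is a positive multiple of $\langle y,M_ty\rangle^{1/2}$. The matrices $M_t$ are therefore proportional. After one linear change of coordinates, all the $H_t$ are radial. We still write $e$ for the transformed vector.

Since $\partial_tH_t=\frac12\partial_e^2H_t$, the function $\partial_e^2H_0$ is radial too. Write $H_0(y)=h(r)$ with $r=\|y\|$, and let $\vartheta$ be the angle between $y$ and $e$. Then
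$$\partial_e^2H_0(y)=\|e\|^2\Big(h''(r)\cos^2\vartheta+\frac{h'(r)}r\sin^2\vartheta\Big).$$
Independence of $\vartheta$ gives $h''=h'/r$, so $h(r)=a_0+a_1r^2$. Since $H_0$ is Lipschitz, $a_1=0$. This contradicts $M_0\succ0$. ∎
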